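\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\df}{\mathrm{d}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{\bf Exponential inequalities and exact correctness tests for time in-homogeneous cyclic MCMC samplers without mixing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output analysis for a cyclic Markov chain Monte Carlo (MCMC) sampler presumes that its kernels preserve a common distribution and that the chain mixes fast enough. We show that the first premise can be tested from one run without the second. The tool is a sharp exponential inequality for antisymmetric functions of successive states. It holds for every deterministic scan and needs no ergodicity, provided that the monitored updates are reversible and positive semi-definite, as Gibbs updates are. It yields tests with guaranteed finite sample level when the start is warm, or when its density relative to the target is known up to a constant. Power does not require mixing either. Suppose that all but one of the $k$ updates have Gibbs or data augmentation form, and that every distribution violates one of their balance equations by at least $\delta$ in squared Hellinger distance. Then a test tailored to this sampler separates it from all correct warm-started samplers in $O(k/\delta)$ cycles. For stationary reversible chains and two-component Gibbs samplers we find the log-optimal test statistic in finite samples.
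\end{abstract}

\section{Introduction}

A cyclic MCMC sampler applies transition kernels $K_1,\dots,K_k$ in rotation. Deterministic scan Gibbs and Metropolis within Gibbs samplers are the standard cases. \citet{li2024} proved a strong invariance principle for such chains. With it they extended the batch means estimators and stopping rules of \citet{vats2019} to the full output, including the states visited inside each cycle.

Error bars of this kind rest on two premises: the kernels preserve the same distribution $\pi$, and the chain converges at a sufficient rate. The first can fail when a conditional distribution is derived or coded wrongly. It is also in doubt when conditionals are specified separately, as in dependency networks \citep{heckerman2000}. The error bars then shrink around the wrong value. The second premise is hard to verify, so a check of the first should not depend on it.

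The states inside a cycle suggest a check. For a correct sampler, averages taken before and after a given update estimate the same quantity. Deciding whether they differ by too much appears to require a long-run variance, and hence information on mixing. We show that it does not.

Let $g_t(x,y)=-g_t(y,x)$ be real functions, and write $g_t$ also for $g_t(X_{t-1},X_t)$. If $X_0\sim\pi$ and the updates are $\pi$-reversible and positive semi-definite, we prove that
\begin{equation}\label{eqn:intro}
E\exp\Big(\sum_{t=1}^n g_t-\sum_{t=1}^n g_t^2\Big)\le 1 \quad\text{for every } n .
\end{equation}
There is no moment condition, and the chain may even be reducible. For independent symmetric variables, \eqref{eqn:intro} holds with $g_t^2/2$ in place of $g_t^2$ \citep{delapena2004}. Thus arbitrarily slow mixing costs only a factor of two, and that factor is sharp. Any other $\pi$-invariant kernels may be inserted between the monitored updates. The start need not be stationary: for a posterior with positive likelihood, a draw from the prior and two likelihood evaluations suffice.

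The inequality gives tests of correctness that are exact, in the sense that the level holds in finite samples. One sequential test has power one against every Harris ergodic cyclic sampler whose kernels share no invariant distribution (Theorem~\ref{thm:one}).

Our main result, Theorem~\ref{thm:power}, removes mixing from the power as well. It concerns cycles of Gibbs or data augmentation steps together with one arbitrary kernel. Let $\delta$ measure how far the updates are from having a common equilibrium, and let $M$ bound the $L^2$ norm of the initial density under the null hypothesis. Any $N$ given samplers with defect at least $\delta$ can be told from \emph{all} correct samplers, with both error probabilities at most $\alpha\le1/2$, after
\[
220\,k\,\delta^{-1}\log(NM/\alpha)
\]
cycles. No mixing time and no size of the state space appears, and the order $\delta^{-1}\log(1/\alpha)$ is necessary. Theorem~\ref{thm:opt} gives exactly log-optimal statistics for stationary reversible chains and two-component Gibbs samplers. All these tests can refute a sampler. Passing them does not show that it has converged.

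Existing checks need more than one unmixed run. The test of \citet{geweke2004} and the Stein test of \citet{chwialkowski2016} are asymptotic and rely on mixing. The exact tests of \citet{gandy2020} use many independent runs, each started from an exact draw for simulated data. \citet{besag1989} and \citet{chikina2017} test whether $X_0\sim\pi$ without mixing; see also \citet{barber2026}. They take the sampler to be correct, and the first two give $p$-values no smaller than order $1/n$. Identity testing of symmetric chains is possible without mixing \citep{daskalakis2018,cherapanamjeri2019}, at a cost that grows with the number of states. Parametric models can also be learned from an unmixed run \citep{shen2026}. Our null hypothesis is nonparametric, on a general state space.

Several ideas below have earlier sources. Gaussian bounds on the displacement of a reversible chain, free of mixing, go back to \citet{varopoulos1985}, \citet{carne1985} and \citet{lyons1988}, and \citet{dembo2019} treat lazy in-homogeneous walks. The bound \eqref{eqn:intro} is a self-normalized relative of these. Betting on the order of a pair appears in \citet{saha2024}, for disjoint pairs of exchangeable data. Our defect is related to the distance of \citet{daskalakis2018}, and to the ground state energy that \citet{bravyi2010} probe with a random walk.

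Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} contains the inequality, the tests and their limits. Section~\ref{sec:ex} treats a family that includes exponentially slow samplers. The remaining proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

The state space $\X$ and an auxiliary space $\Z$ are standard Borel. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. For a distribution $\mu$ and a kernel $A$, $\mu\otimes A$ is the joint law $\mu(\df x)A(x,\df z)$ and $\mu A$ is its second marginal. Laws on $\Z\times\X$ are identified with laws on $\X\times\Z$.

The Hellinger distance is given by $H^2(\mu,\mu')=1-\int\sqrt{\df\mu\,\df\mu'}$. It is a metric, it does not increase under a Markov kernel, and $H^2$ is jointly convex. Total variation and relative entropy satisfy $H^2\le\TV\le\sqrt2H$ and $2H^2\le\KL$.

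If $\zeta$ is a law of $(x,z,y)$ or of $(x,y)$, then $\zeta^*$ is its image when $x$ and $y$ are exchanged, and $\bar\zeta=(\zeta+\zeta^*)/2$. A function is \emph{antisymmetric} if this exchange reverses its sign. A \emph{bet} is a measurable antisymmetric function with values in $[-1,1]$. For example, $\df\zeta/\df\bar\zeta-1$ has a version that is a bet.

\subsection{Updates and cyclic samplers}\label{ssec:updates}

An \emph{update} is a kernel $G(x,\df z,\df y)$ that produces a new state $y$ and a record $z$, which may be constant. Its $y$-marginal is denoted by $K$. A run starts from $X_0\sim\nu$ and draws $(Z_t,X_t)\sim G_t(X_{t-1},\cdot)$ for a fixed sequence $G_1,G_2,\dots$. Its expectation is $E_\nu$. The sampler is \emph{$k$-cyclic} if $G_{t+k}=G_t$.

Call $G$ \emph{$\pi$-positive} if $\pi\otimes G=(\pi\otimes G)^*$ and $\langle g,Kg\rangle\ge0$ for all $g\in L^2(\pi)$. With a constant record this says that $K$ is reversible and positive semi-definite. Random walk Metropolis updates with Gaussian increments are examples \citep[Lemma 3.1]{baxendale2005}.

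Call $G$ \emph{two-stage} if $G(x,\df z,\df y)=A(x,\df z)B(z,\df y)$. The old and new states are then conditionally independent given the record. Such an update is $\pi$-positive exactly when they are conditionally i.i.d.\ under $\pi\otimes G$, that is, when
\begin{equation}\label{eqn:balance}
\pi\otimes A=(\pi A)\otimes B .
\end{equation}
A Gibbs update is two-stage, with $z$ the coordinates held fixed. So is a data augmentation step.

The lazy version $(I+P)/2$ of any kernel $P$ can also be run in two stages. Draw $x'\sim P(x,\cdot)$, let $z$ be the pair $x,x'$ in random order, and move to a uniformly chosen member of the pair. Here \eqref{eqn:balance} holds if and only if $P$ is $\pi$-reversible. Every Metropolis--Hastings update is covered in this way.

For $k\ge2$, we call a $k$-cyclic sampler \emph{correct for $\pi$} if $G_1,\dots,G_{k-1}$ are $\pi$-positive and $\pi K_k=\pi$. The last kernel need not be reversible.

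\section{Main Results}\label{sec:main}

\subsection{An exponential inequality}\label{ssec:ineq}

Given non-random bets $a_1,a_2,\dots$, put
\[
W_n=\prod_{t=1}^n\{1+a_t(X_{t-1},Z_t,X_t)\}^{1/2}.
\]
The initial distribution enters through a correction factor $C_n$.

\begin{condition}\label{con:start}
The density $r=\df\nu/\df\pi$ exists, and one of the following holds.
\begin{enumerate}
\item[(i)] $\|r\|\le M$ for a known $M$. In this case $C_n=1/M$.
\item[(ii)] $r$ is positive, finite and known up to a constant factor. In this case $C_n=\{r(X_n)/r(X_0)\}^{1/2}$.
\end{enumerate}
\end{condition}

If $\nu$ is a prior and $\pi$ is the posterior for a likelihood $L>0$, then (ii) holds with $C_n=\{L(X_0)/L(X_n)\}^{1/2}$.

\begin{theorem}\label{thm:ineq}
Suppose that every $K_t$ leaves $\pi$ invariant, and that $a_t=0$ whenever $G_t$ is not $\pi$-positive. Then, for every $n$ and all non-negative $u,v\in L^2(\pi)$,
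\begin{equation}\label{eqn:ineq}
E_\pi\{u(X_0)W_nv(X_n)\}\le\|u\|\,\|v\|.
\end{equation}
In particular, $E_\nu(C_nW_n)\le1$ under Condition~\ref{con:start}.
\end{theorem}

\begin{proof}
Let $T_tv(x)=\int\{1+a_t(x,z,y)\}^{1/2}v(y)\,G_t(x,\df z,\df y)$. The left side of \eqref{eqn:ineq} is $\langle u,T_1\cdots T_nv\rangle$, so it suffices to show that each $T_t$ is a contraction. If $a_t=0$, then $T_t=K_t$, which is one.

Otherwise, drop the index, let $\zeta=\pi\otimes G$, and take $u,v\ge0$ of norm one. By the symmetry of $\zeta$ and the Cauchy--Schwarz inequality in $\mathbb R^2$,
\begin{align*}
\langle u,Tv\rangle&=\frac12\int\big\{u(x)v(y)\sqrt{1+a}+u(y)v(x)\sqrt{1-a}\big\}\,\df\zeta\\
&\le\int\Big\{\frac{u(x)^2v(y)^2+u(y)^2v(x)^2}{2}\Big\}^{1/2}\df\zeta .
\end{align*}
Write $u^2=s^2(1+c)$ and $v^2=s^2(1-c)$, with $s\ge0$ and $|c|\le1$. Then $\|s\|=1$, and the last integrand is $s(x)s(y)\{1-c(x)c(y)\}^{1/2}$. Since $\sqrt{1-w}\le1-w/2$,
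\[
\langle u,Tv\rangle\le\langle s,Ks\rangle-\tfrac12\langle sc,K(sc)\rangle\le1 .
\]
As $T$ has a non-negative kernel, it is a contraction. For the last assertion take $u=r$, $v=1$ in case (i), and $u=v=\sqrt r$ in case (ii).
\end{proof}

Rejecting when $C_nW_n\ge1/\alpha$ is therefore a test of level $\alpha$. The same is true for any mixture of such products. A Gaussian mixture, as in \citet{delapena2004}, gives a finite sample ellipsoid in which a plain sum of squares replaces batch means.

\begin{corollary}\label{cor:ell}
Suppose that every $K_t$ leaves $\pi$ invariant and that Condition~\ref{con:start} holds. Let $g_t$ be measurable antisymmetric $\mathbb R^d$-valued functions of $(X_{t-1},Z_t,X_t)$, equal to zero when $G_t$ is not $\pi$-positive. Put $S_n=\sum_{t\le n}g_t$ and $V_n=\sum_{t\le n}g_tg_t^\top$. Then
\begin{equation}\label{eqn:sn}
E_\nu\{C_n\exp(\lambda^\top S_n-\lambda^\top V_n\lambda)\}\le1,\qquad\lambda\in\mathbb R^d .
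\end{equation}
For each $n$ and each fixed positive definite $\Gamma$, with probability at least $1-\alpha$,
\[
S_n^\top(\Gamma+V_n)^{-1}S_n\le2\log\frac{\det(\Gamma+V_n)}{\det\Gamma}+4\log\frac1{\alpha C_n}.
\]
\end{corollary}

\begin{proof}
Take $a_t=\tanh(2\lambda^\top g_t)$ and use $1+\tanh2w=e^{2w}/\cosh2w\ge e^{2w-2w^2}$. This gives \eqref{eqn:sn}. Integration over $\lambda\sim\mathcal N(0,(2\Gamma)^{-1})$ turns the exponential into
\[
\{\det\Gamma/\det(\Gamma+V_n)\}^{1/2}\exp\{S_n^\top(\Gamma+V_n)^{-1}S_n/4\}.
\]
Now apply Markov's inequality.
\end{proof}

\begin{remark}
Suppose that all updates are $\pi$-positive. Let $g_t=f(X_t)-f(X_{t-1})$ for $t\equiv i \pmod k$, and $g_t=0$ otherwise. Then $S_{km}/m$ is the difference between the sample means of two adjacent homogeneous subchains. Theorem~\ref{thm:ineq} also tests stationarity, and can give exponentially small $p$-values. For instance, a stationary run strictly decreases a given real function at each of $n$ steps with probability at most $2^{-n/2}$.
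\end{remark}

\subsection{An exact test with power one}\label{ssec:one}

Fix a countable algebra that generates the $\sigma$-field of $\X\times\Z\times\X$. Let $\mathcal A$ consist of the bets $\{g(x,z,y)-g(y,z,x)\}/2$, where $g$ is a rational-valued simple function over this algebra with $\sup|g|<1$. Enumerate $\mathcal A^{k-1}$. Let $W_n^{(j)}$ use the $j$th tuple at the first $k-1$ steps of every cycle, and the zero bet at the last step. Define
\[
\overline W_n=\sum_{j\ge1}\frac{W_n^{(j)}}{j(j+1)},\qquad
\tau=\inf\{n\ge1:\ C_n\overline W_n\ge n(n+1)/\alpha\}.
\]
The test rejects at time $\tau$.

\begin{theorem}\label{thm:one}
Consider a $k$-cyclic sampler with $k\ge2$.
\begin{enumerate}
\item[(i)] If it is correct for $\pi$ and Condition~\ref{con:start} holds, then $P(\tau<\infty)\le\alpha$.
\item[(ii)] Suppose that $K_1\cdots K_k$ is Harris ergodic with stationary distribution $\pi_0$. Put $\pi_i=\pi_{i-1}K_i$ and $\zeta_i=\pi_{i-1}\otimes G_i$. Then, from any start and with probability one,
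\[
\liminf_{n\to\infty}\frac1n\log\overline W_n\ge\frac1{2k}\sum_{i=1}^{k-1}\KL(\zeta_i\,\|\,\bar\zeta_i).
\]
If $K_1,\dots,K_k$ have no common invariant distribution, the right side is positive and $P(\tau<\infty)=1$.
\end{enumerate}
\end{theorem}

In (ii), $C_n$ is computed for the intended target. A sampler may of course be correct for an unintended one. This is detected by placing a trusted update in the cycle.

\begin{corollary}\label{cor:black}
Assume Condition~\ref{con:start}. Let $k=2$, and let $G_1$ be $\pi$-positive with $K_1(x,\cdot)\ge\epsilon\pi(\cdot)$ for all $x$ and some $\epsilon>0$. Let $K_2$ be any Markov kernel. Then $P(\tau<\infty)\le\alpha$ if $\pi K_2=\pi$, and $P(\tau<\infty)=1$ otherwise.
\end{corollary}

For a bounded positive likelihood, $G_1$ may be the lazy version of any reversible mixture that includes an independence Metropolis step proposing from the prior. The value of $\epsilon$ is not used by the test. Both results are proved in Appendix~\ref{app:one}.

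\subsection{Power without mixing}\label{ssec:power}

\subsubsection{A finite sample guarantee}

Theorem~\ref{thm:one} leaves open the possibility that an error is found only after the chain has mixed. We now exclude this. Consider a $k$-cyclic sampler in which $G_1,\dots,G_{k-1}$ are two-stage, with factors $A_i$ and $B_i$, and $K_k$ is arbitrary. No invariance is assumed. For a distribution $\mu$ on $\X$, let
\[
\Delta_i(\mu)=H\big(\mu\otimes A_i,\,(\mu A_i)\otimes B_i\big)\quad(i<k),\qquad\Delta_k(\mu)=H(\mu,\mu K_k).
\]
The \emph{defect} of the sampler is
\[
\inf_\mu\ \max_{1\le i\le k}\Delta_i(\mu)^2 .
\]
By \eqref{eqn:balance}, a correct sampler has defect zero. If update $i$ redraws one coordinate given the others, then $\Delta_i(\mu)=H(\mu,\mu K_i)$. For a coordinatewise sampler, the defect thus measures how far the conditionals are from being compatible.

\begin{theorem}\label{thm:power}
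Let $k\ge2$ and $\delta>0$.
\begin{enumerate}
\item[(i)] Let $Q$ be the law of a sampler of the above form with defect at least $\delta$, started from any distribution. Let $\zeta_t$ be the $Q$-law of $(X_{t-1},Z_t,X_t)$. Use the bets $a_t=\df\zeta_t/\df\bar\zeta_t-1$ when $k\nmid t$, and $a_t=0$ when $k\mid t$. Then, for $m\ge4/\delta$,
\[
E_Q\big(W_{km}^{-1/4}\big)\le\exp\Big(-\frac{m\delta}{88k}\Big).
\]
\item[(ii)] Fix $\nu$, $M\ge1$, $\alpha\in(0,1/2]$, and $N$ such samplers with updates $G_i^{(j)}$, $j\le N$. Suppose that
\[
m\ge220\,k\,\delta^{-1}\log(NM/\alpha).
\]
Then there is a test, based on $m$ cycles started from $\nu$, with two properties. It rejects with probability at most $\alpha$ for every sampler that is correct for some $\pi$ with $\|\df\nu/\df\pi\|\le M$. It rejects with probability at least $1-\alpha$ for every sampler such that, for some $j$,
\[
G_i(x,\cdot)\le e^{\delta/(176k^2)}\,G_i^{(j)}(x,\cdot)\quad\text{for all } i \text{ and } x.
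\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) covers continuous families. Suppose that the log densities of the updates are uniformly Lipschitz in a parameter from a bounded subset of $\mathbb R^d$. Then the members with defect at least $\delta$ are covered with $\log N=O(d\log(k/\delta))$. The bets in (i) may be costly to compute, and Section~\ref{sec:ex} gives a case where simple ones suffice. We do not know whether the dependence on $k$ is optimal.
\end{remark}

\subsubsection{An entropy estimate}

Fix $Q$ as in part (i), and let $n=km$. For $k\nmid t$, let $p_t(z,\cdot)$ be the $Q$-conditional law of $X_{t-1}$ given $Z_t=z$, and set
\[
h_t(z)=H^2\big(p_t(z,\cdot),B_t(z,\cdot)\big).
\]
This compares the state that enters an update with the state that leaves it. For $k\mid t$, set $h_t=0$. Let $F=\sum_{t=1}^nh_t(Z_t)$. The next lemma shows that $F$ grows linearly, wherever the chain happens to be trapped.

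\begin{lemma}\label{lem:entropy}
If $m\ge4/\delta$ and $\lambda>0$, then
\[
E_Q\,e^{-\lambda F}\le\exp\Big\{-\frac{m\delta}{4k(3+1/\lambda)}\Big\}.
\]
\end{lemma}

\begin{proof}
We show that a tilted law with small $F$ and small entropy would produce a distribution that nearly balances every update. Let $\Lambda=-\log E_Qe^{-\lambda F}$ and $\df R=e^{\Lambda-\lambda F}\df Q$. Then
\begin{equation}\label{eqn:gibbs}
\Lambda=\lambda E_RF+\KL(R\,\|\,Q).
\end{equation}
Under $R$, let $\mu_t$, $\gamma_t$, $\xi_t^-$ and $\xi_t^+$ be the laws of $X_t$, $Z_t$, $(X_{t-1},Z_t)$ and $(X_t,Z_t)$. For $k\nmid t$, define
\begin{align*}
e_{t1}&=H(\xi_t^-,\mu_{t-1}\otimes A_t),& e_{t2}&=H(\xi_t^+,\gamma_t\otimes B_t),\\
e_{t3}&=H(\xi_t^-,\gamma_t\otimes p_t),& e_{t4}&=H(\gamma_t\otimes p_t,\gamma_t\otimes B_t).
\end{align*}
For $k\mid t$, let $e_{t1}=H(\mu_t,\mu_{t-1}K_k)$ and $e_{t2}=e_{t3}=e_{t4}=0$. Note that $\sum_te_{t4}^2=E_RF$.

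Omit $Z_t$ when $k\mid t$. The sequence $X_0,Z_1,X_1,\dots,X_n$ is then Markov under $Q$. By the chain rule and convexity, $\KL(R\,\|\,Q)$ is at least a sum with one term per transition. Each term is the relative entropy of the $R$-law of a consecutive pair, with respect to the law having the same first marginal and the $Q$-transition. Hence
\[
\KL(R\,\|\,Q)\ge2\sum_t(e_{t1}^2+e_{t2}^2).
\]
The reversed sequence is also Markov under $Q$, and it passes from $Z_t$ to $X_{t-1}$ by $p_t$. The same argument gives $\KL(R\,\|\,Q)\ge2\sum_te_{t3}^2$. Average these two bounds and use \eqref{eqn:gibbs}. With $e_t=e_{t1}+\dots+e_{t4}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:cost}
\Lambda\ge\sum_t(e_{t1}^2+e_{t2}^2+e_{t3}^2+\lambda e_{t4}^2)\ge\frac1{3+1/\lambda}\sum_te_t^2 .
\end{equation}

Let $t\equiv i\pmod k$ with $1\le i<k$. Taking marginals shows that $H(\gamma_t,\mu_{t-1}A_t)\le e_{t1}$. The triangle inequality then yields
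\[
H(\mu_{t-1},\mu_t)\le H(\xi_t^-,\xi_t^+)\le e_t,\qquad
\Delta_i(\mu_{t-1})\le2e_{t1}+e_{t3}+e_{t4}\le2e_t .
\]
Next average over cycles. Put
\[
\hat\mu_i=\frac1m\sum_{j=0}^{m-1}\mu_{jk+i}\quad(0\le i\le k),\qquad
\hat e_i^{\,2}=\frac1m\sum_{j=0}^{m-1}e_{jk+i}^2\quad(1\le i\le k).
\]
By the joint convexity of $H^2$,
\[
H(\hat\mu_{i-1},\hat\mu_i)\le\hat e_i\ \text{ and }\ \Delta_i(\hat\mu_{i-1})\le2\hat e_i\quad(i<k),\qquad
H(\hat\mu_{k-1}K_k,\hat\mu_k)\le\hat e_k .
\]
Also $\hat\mu_k-\hat\mu_0=(\mu_n-\mu_0)/m$, so $H(\hat\mu_k,\hat\mu_0)\le m^{-1/2}\le\sqrt\delta/2$.

Write $\sigma=\hat e_1+\dots+\hat e_k$. Since $|\Delta_i(\mu)-\Delta_i(\mu')|\le2H(\mu,\mu')$, we have $\Delta_i(\hat\mu_0)\le2\sigma$ for $i<k$. Moreover,
\[
\Delta_k(\hat\mu_0)\le H(\hat\mu_0K_k,\hat\mu_{k-1}K_k)+\hat e_k+H(\hat\mu_k,\hat\mu_0)\le\sigma+\sqrt\delta/2 .
\]
One of the $\Delta_i(\hat\mu_0)$ is at least $\sqrt\delta$, and so $\sigma\ge\sqrt\delta/2$. Therefore
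\[
\sum_te_t^2=m\sum_{i=1}^k\hat e_i^{\,2}\ge\frac{m\sigma^2}{k}\ge\frac{m\delta}{4k}.
\]
Substitution in \eqref{eqn:cost} proves the lemma.
\end{proof}

\subsubsection{Establishing the guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $k\nmid t$. Given $Z_t=z$, the pair $(X_{t-1},X_t)$ has the product law $\omega=p_t(z,\cdot)\times B_t(z,\cdot)$. For almost every $z$ we have $1+a_t(\cdot,z,\cdot)=\df\omega/\df\bar\omega$, and hence
\[
\int\sqrt{1-a_t^2}\,\df\bar\omega=\int\sqrt{\df\omega\,\df\omega^*}=\{1-h_t(z)\}^2\le1-h_t(z).
\]
We use the identity
\begin{equation}\label{eqn:half}
\frac{\sqrt{1+a}+\sqrt{1-a}}2=\Big(\frac{1+\sqrt{1-a^2}}2\Big)^{1/2}.
\end{equation}
By the symmetry of $\bar\omega$ and Jensen's inequality,
\[
E_Q\{(1+a_t)^{-1/2}\mid Z_t=z\}=\int\sqrt{1+a_t}\,\df\bar\omega\le\{1-h_t(z)/2\}^{1/2}\le e^{-h_t(z)/4}.
\]
So $w_t=(1+a_t)^{-1/4}e^{h_t(Z_t)/8}$ satisfies $E_Q(w_t^2\mid Z_t)\le1$. For $u,v\ge0$, the Cauchy--Schwarz inequality and conditional independence give
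\begin{align*}
E_Q\{u(X_{t-1})w_tv(X_t)\}&\le E_Q\Big[E_Q\{u(X_{t-1})^2\mid Z_t\}^{1/2}E_Q\{v(X_t)^2\mid Z_t\}^{1/2}\Big]\\
&\le\{E_Qu(X_{t-1})^2\}^{1/2}\{E_Qv(X_t)^2\}^{1/2}.
\end{align*}
Thus $v\mapsto E_Q\{w_tv(X_t)\mid X_{t-1}=\cdot\}$ is a contraction between the $L^2$ spaces of the laws of $X_t$ and $X_{t-1}$. This also holds when $k\mid t$, where $w_t=1$. Composing the contractions gives $E_Q(W_n^{-1/2}e^{F/8})\le1$. By Lemma~\ref{lem:entropy} with $\lambda=1/8$,
\[
E_QW_n^{-1/4}\le\{E_Q(W_n^{-1/2}e^{F/8})\}^{1/2}\{E_Qe^{-F/8}\}^{1/2}\le e^{-m\delta/(88k)}.
\]
This proves (i).

For (ii), let $Q_j$ be the law of the $j$th sampler and $W_{n,j}$ its statistic from (i). Reject when $N^{-1}\sum_jW_{n,j}\ge M/\alpha$. The level follows from Theorem~\ref{thm:ineq}. The law of $m$ cycles of a sampler dominated as in the statement is at most $e^{m\delta/(176k)}Q_j$. The assumed value of $m$ exceeds $4/\delta$, so this sampler is accepted with probability at most
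\[
e^{m\delta/(176k)}\,Q_j(W_{n,j}<NM/\alpha)\le(NM/\alpha)^{1/4}e^{-m\delta/(176k)}\le\alpha .\qedhere
\]
\end{proof}

\subsection{Optimal statistics in two cases}\label{ssec:opt}

In two common situations the square root in $W_n$ can be dropped. We compare statistics by the criterion of \citet{grunwald2024}. Among non-negative statistics with mean at most one under every null law, one is \emph{log-optimal} against $Q$ if it maximizes the $Q$-expected logarithm.

\begin{theorem}\label{thm:opt}
\begin{enumerate}
\item[(i)] Consider a homogeneous chain with any $\pi$-reversible kernel. Let $a$ be a bet on $\X^2$, and put $\widetilde W_n=\prod_{t=1}^n\{1+a(X_{t-1},X_t)\}$. Then $E_\pi\widetilde W_n\le1$. Under Condition~\ref{con:start}(ii), $E_\nu(C_n\widetilde W_n)\le1$.
\item[(ii)] Let $Q$ be the law of a stationary chain with an arbitrary kernel $P$. Let $\eta$ be the law of $(X_0,X_1)$, and take $a=\df\eta/\df\bar\eta-1$. For the null hypothesis of all stationary reversible chains, $\widetilde W_n$ is log-optimal against $Q$ among functions of $X_0,\dots,X_n$. Moreover,
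\[
E_Q\log\widetilde W_n=n\,\KL(\eta\,\|\,\bar\eta),\qquad E_Q\widetilde W_n^{-1/2}\le(1-\delta_0/2)^{n/2},
\]
where $\delta_0=\inf_\mu H^2(\mu\otimes P,(\mu\otimes P)^*)$.
\item[(iii)] For a two-component deterministic scan Gibbs sampler with target $\pi$, any measurable $\varphi:\X\to[-1,1]$ and odd $n$,
\[
E_\pi\prod_{t=0}^n\{1+(-1)^t\varphi(X_t)\}\le1 .
\]
Let $Q$ alternate between two arbitrary conditionals, with $X_t\sim\pi_0$ for even $t$ and $X_t\sim\pi_1$ for odd $t$. For the null hypothesis of all stationary two-component Gibbs samplers, the product with $\varphi=\df(\pi_0-\pi_1)/\df(\pi_0+\pi_1)$ is log-optimal against $Q$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:opt}, uses Berger's power inequality for the numerical radius. For the random walk on a complete graph, (i) recovers the bound of \citet{sah2023} on walks in tournaments. On finite spaces, \citet{wolfer2021} identify the additive reversibilization as an information projection in the sense of divergence rates. Part (ii) shows that it is also the projection onto mixtures of stationary reversible chains, at every run length.

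\subsection{Sharpness and necessity of the assumptions}\label{ssec:sharp}

\begin{proposition}\label{pro:sharp}
\begin{enumerate}
\item[(i)] A $\pi$-invariant update that satisfies \eqref{eqn:ineq} with $n=1$, for all bets and all $u,v$, is $\pi$-positive.
\item[(ii)] The exponent $1/2$ in $W_n$ cannot be increased, and the coefficient of $V_n$ in \eqref{eqn:sn} cannot be decreased. This is so already for stationary two-component Gibbs samplers.
\item[(iii)] Let $k\ge2$. Suppose that a test based on $X_0,\dots,X_n$ has level $\alpha$ for all stationary $k$-cyclic samplers whose kernels are reversible for a common distribution. Then it has power at most $k\alpha$ against any process that never revisits a state and whose law is invariant under a time shift of $k$.
\item[(iv)] Let $k\ge2$. Suppose that a test based on $X_0,\dots,X_n$ has level $\alpha$ for all deterministic scan Gibbs samplers on $\mathbb R^k$ and all starting points. Then it has power at most $\alpha$ against any sampler that redraws the coordinates in the same order from atomless conditionals.
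\item[(v)] For $0<\delta\le1/8$ there are two coordinatewise samplers on $\{-1,1\}^2$ with the following property. One is correct and stationary, the other has the same start and defect at least $\delta$, and separating them with both errors at most $\alpha$ needs at least $(8\delta)^{-1}\log\{1/(4\alpha)\}$ steps.
\end{enumerate}
\end{proposition}

Part (iii) marks a difference between homogeneous and cyclic samplers. Reversibility alone suffices for testing when $k=1$, by Theorem~\ref{thm:opt}, but not when $k\ge2$. Part (iv) shows that some information on the start is needed. The proofs are in Appendix~\ref{app:sharp}.

\section{An Example}\label{sec:ex}

Consider a logistic dependency network on $\{-1,1\}^k$, started from the uniform distribution $\nu$. Update $i$ draws the coordinate $x^i$ with probability proportional to $\exp(x^i\sum_{j\ne i}J_{ij}x^j)$. Assume that $\sum_{j\ne i}|J_{ij}|\le\beta$ for every $i$.

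If $J$ is symmetric, this is the Gibbs sampler of an Ising model $\pi$. Then $\df\nu/\df\pi\le e^{k\beta}$, so $\|\df\nu/\df\pi\|\le M:=e^{k\beta/2}$. Mixing can be exponentially slow. For $J_{ij}=\beta/k$ with $\beta>1$, the magnetization can change sign only by visiting a set of $\pi$-probability $e^{-\Omega(k)}$.

After $m$ cycles, compute
\[
S_{ij}=\sum_{t\le km,\ t\equiv i\ (\mathrm{mod}\ k)}(X_t^i-X_{t-1}^i)X_t^j\qquad(i\ne j).
\]
Reject if $\max|S_{ij}|\ge s$, where $s=4\{m\log(2k^2M/\alpha)\}^{1/2}$.

\begin{proposition}\label{pro:ising}
This test has level $\alpha$ for the Gibbs sampler of every $\pi$ with $\|\df\nu/\df\pi\|\le M$, whether or not $\pi$ is an Ising model. For each $\epsilon>0$ there is $c=c(\alpha,\beta,\epsilon)$ such that, when $m\ge ck^5$, it has power at least $1-\alpha$ against every network above with $\max|J_{ij}-J_{ji}|\ge\epsilon$.
\end{proposition}

So one explicit test detects incompatibility in polynomial time at every fixed temperature. The proof is in Appendix~\ref{app:ising}.

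\bigskip
\noindent{\bf\LARGE Appendix}
\appendix

\section{Proofs for Section~\ref{ssec:one}}\label{app:one}

\subsection{Proof of Theorem~\ref{thm:one}}

Theorem~\ref{thm:ineq} gives $E_\nu(C_n\overline W_n)\le1$. Hence $P(\tau<\infty)\le\sum_n\alpha/\{n(n+1)\}=\alpha$, which is (i).

For (ii), form a chain whose state lists all states and records of one cycle, including its initial state. The law of this chain is the image of the law of $X_{jk}$ under a fixed kernel, so the chain is Harris ergodic. By the strong law \citep[Theorem 17.0.1]{meyn2009}, for the $j$th tuple $(a_1,\dots,a_{k-1})$,
\[
\frac1n\log W_n^{(j)}\to\frac1{2k}\sum_{i<k}\int\log(1+a_i)\,\df\zeta_i\quad\text{almost surely.}
\]
It remains to show that $\sup_{a\in\mathcal A}\int\log(1+a)\,\df\zeta\ge\KL(\zeta\,\|\,\bar\zeta)$ for any $\zeta$. Let $b=\df\zeta/\df\bar\zeta-1$ and $0<c<1$. By concavity,
\[
\int\log(1+cb)\,\df\zeta\ge c\,\KL(\zeta\,\|\,\bar\zeta).
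\]
Because $\bar\zeta$ is symmetric, $cb$ is a limit in $L^1(\bar\zeta)$ of members of $\mathcal A$ bounded by $c$. Also $\zeta\le2\bar\zeta$, and $\log(1+\cdot)$ is Lipschitz on $[-c,c]$. Letting $c\uparrow1$ gives the growth rate.

If the sum of relative entropies vanishes, then $\zeta_1,\dots,\zeta_{k-1}$ are symmetric and $\pi_0=\dots=\pi_{k-1}$. Since $\pi_k=\pi_0$, all the kernels preserve $\pi_0$. Otherwise $\overline W_n$ grows exponentially. The factor $C_n$ is constant, or else exceeds a positive random constant infinitely often, by the strong law applied to a set $\{r>\epsilon\}$ of positive $\pi_0$-probability. Thus $\tau<\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:black}}

The level is given by Theorem~\ref{thm:one}(i). Since $K_1K_2(x,\cdot)\ge\epsilon\pi K_2$, the kernel $K_1K_2$ is uniformly ergodic. The only invariant distribution of $K_1$ is $\pi$. If $\pi K_2\ne\pi$, the two kernels therefore share none, and Theorem~\ref{thm:one}(ii) applies. \qed

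\section{Proofs for Section~\ref{ssec:opt}}\label{app:opt}

The numerical radius of a bounded operator on a complex Hilbert space is $w(T)=\sup_{\|u\|=1}|\langle u,Tu\rangle|$. Berger's inequality states that $w(T^n)\le w(T)^n$ \citep{pearcy1966}. If $T$ has a non-negative kernel, the supremum may be restricted to $u\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(i) Let $Tv(x)=\int\{1+a(x,y)\}v(y)K(x,\df y)$. By reversibility and antisymmetry, $\langle u,Tu\rangle=\langle u,Ku\rangle$ for $u\ge0$. Hence $w(T)\le1$, and
\begin{equation}\label{eqn:berger}
E_\pi\{u(X_0)\widetilde W_nu(X_n)\}=\langle u,T^nu\rangle\le\|u\|^2 .
\end{equation}
Take $u=1$ or $u=\sqrt r$.

(ii) Let $\mu_0$ be the law of $X_0$. The symmetric law $\bar\eta$ has both marginals equal to $\mu_0$. It therefore defines a stationary reversible chain, with kernel $\bar P$ and law $\bar Q$, and $\df Q/\df\bar Q=\widetilde W_n$ up to time $n$. Any competing statistic $Y$ satisfies $E_Q(Y/\widetilde W_n)\le E_{\bar Q}Y\le1$. Jensen's inequality gives
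\[
E_Q\log Y\le E_Q\log\widetilde W_n=n\,\KL(\eta\,\|\,\bar\eta).
\]
Now let $T$ have kernel $\sqrt{1+a}\,\bar P$ on $L^2(\mu_0)$, so that $E_Q\widetilde W_n^{-1/2}=\langle1,T^n1\rangle$. Take $u\ge0$ of norm one and put $\mu=u^2\mu_0$. Then
\[
\int u(x)u(y)\sqrt{1-a^2}\,\df\bar\eta=1-H^2(\mu\otimes P,(\mu\otimes P)^*)\le1-\delta_0 .
\]
Also $\int u(x)u(y)\,\df\bar\eta\le1$. Symmetrization, \eqref{eqn:half} and the Cauchy--Schwarz inequality give $\langle u,Tu\rangle\le(1-\delta_0/2)^{1/2}$. Berger's inequality completes this part.

(iii) Suppose that the first coordinate is updated first. The sequence $X_0^1,X_0^2,X_1^1,X_2^2,\dots$ is a homogeneous chain on the disjoint union of the two coordinate spaces. It is reversible for the equal mixture of the marginals of $\pi$. Its $(t+1)$th transition joins the two coordinates of $X_t$, in a direction that alternates with $t$. Apply \eqref{eqn:berger} over $n+1$ steps, with $a(x^1,x^2)=-a(x^2,x^1)=\varphi(x^1,x^2)$ and with $u$ the indicator of the first coordinate space. As $n+1$ is even, this is the stated inequality.

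Under $Q$, each update fixes one coordinate. So $\pi_0$, $\pi_1$ and $\bar\pi=(\pi_0+\pi_1)/2$ all have the same two marginals. The conditional used at step $t$ consequently has density $1+(-1)^t\varphi$ relative to the corresponding conditional of $\bar\pi$. The product is thus the likelihood ratio of $Q$ to the stationary Gibbs sampler for $\bar\pi$. Log-optimality follows as in (ii).
\end{proof}

\section{Proofs for Section~\ref{ssec:sharp}}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{pro:sharp}]
(i) Let $\zeta=\pi\otimes G$. Take $u=v=1$ and the bets $\pm\epsilon a$, and let $\epsilon\to0$. This gives $\int a\,\df\zeta=0$ for every bet, so $\zeta=\zeta^*$.

For bounded $g$ and small $\epsilon$, put $c=\epsilon g$, $u=\sqrt{1+c}$, $v=\sqrt{1-c}$ and $a=\{c(x)-c(y)\}/\{1-c(x)c(y)\}$. After symmetrization, \eqref{eqn:ineq} implies that
\[
\int\{1-\epsilon^2g(x)g(y)\}^{1/2}\df\zeta\le1 .
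\]
Hence $\langle g,Kg\rangle\ge0$, and this extends to $L^2(\pi)$ by continuity.

(ii) For the uniform target on $\{-1,1\}^2$, the variables $\xi_t=(-1)^tX_t^1X_t^2$ are i.i.d.\ signs. The function $g_t=\epsilon(\xi_{t-1}+\xi_t)$ is antisymmetric in $(X_{t-1},X_t)$. Let $\psi(s)=1+\psi_1s+\psi_2s^2+O(s^3)$. Then $E_\pi\prod_{t\le n}\psi(g_t)$ is comparable to the $n$th power of the largest eigenvalue of
\[
\frac12\begin{pmatrix}\psi(2\epsilon)&1\\1&\psi(-2\epsilon)\end{pmatrix}.
\]
This eigenvalue is $1+(\psi_1^2+2\psi_2)\epsilon^2+O(\epsilon^3)$. The coefficient of $\epsilon^2$ is $\kappa(2\kappa-1)$ for $\psi(s)=(1+s)^\kappa$, and $2(1-c)$ for $\psi(s)=e^{s-cs^2}$. For small $\epsilon$, the expectation is thus unbounded in $n$ if $\kappa>1/2$ or $c<1$.

(iii) Let $\phi$ be the rejection probability as a function of the path. Let $y_0,y_1,\dots$ be a path of distinct states, and let $\pi$ be uniform on the first $kN+n$ of them. Let $K_i$ exchange $y_{t-1}$ and $y_t$ for every $t\equiv i\pmod k$ with $1\le t<kN+n$, and fix all other points. These exchanges are disjoint because $k\ge2$, so each $K_i$ is $\pi$-reversible.

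Started at $y_{jk}$ with $j<N$, this sampler follows the path for $n$ steps. The level requirement gives
\[
\frac1{kN+n}\sum_{j=0}^{N-1}\phi(y_{jk},\dots,y_{jk+n})\le\alpha .
\]
Take the expectation over paths from the alternative, and let $N\to\infty$.

(iv) Under the alternative, each newly drawn coordinate almost surely differs from its earlier values. Fix such a path $y_0,\dots,y_n$. For $t\equiv i\pmod k$, the only points of the path that agree with $y_{t-1}$ outside coordinate $i$ are $y_{t-1}$ and $y_t$. Give $y_t$ mass proportional to $\epsilon^{-t}$. The Gibbs sampler for this distribution, started at $y_0$, follows the path with probability $(1+\epsilon)^{-n}$. Letting $\epsilon\to0$ gives $\phi(y_0,\dots,y_n)\le\alpha$.

(v) Let $\epsilon=\sqrt{8\delta}$ and $g(x)=x^1x^2$. The correct sampler targets the uniform distribution. The other uses the conditional probabilities $(1+\epsilon g)/2$ and $(1-\epsilon g)/2$ in its two updates.

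For any $\mu$, the means of $g$ under $\mu K_1$ and $\mu K_2$ are $\epsilon$ and $-\epsilon$. One of these laws is therefore at total variation distance at least $\epsilon/2$ from $\mu$, so the defect is at least $\epsilon^2/8$. The relative entropy of $n$ steps with respect to the correct sampler is at most $n\epsilon^2$. By the Bretagnolle--Huber inequality, the two error probabilities sum to at least $e^{-n\epsilon^2}/2$. The claim follows.
\end{proof}

\section{Proofs for Section~\ref{sec:ex}}\label{app:ising}

\begin{proof}[Proof of Proposition~\ref{pro:ising}]
Take $Z_t$ to be the coordinates held fixed at step $t$. Each $S_{ij}$ is a sum of $m$ antisymmetric terms bounded by 2. Under the null hypothesis, \eqref{eqn:sn} gives $E_\nu e^{\lambda S_{ij}}\le Me^{4m\lambda^2}$. So $P(|S_{ij}|\ge s)\le2Me^{-s^2/(16m)}=\alpha/k^2$, which proves the level.

We next bound the defect. Suppose that $|J_{ij}-J_{ji}|\ge\epsilon$, and put $u_i=\sum_{l\ne i,j}J_{il}x^l$ and $u_j=\sum_{l\ne i,j}J_{jl}x^l$. Define
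\[
g_i(x)=x^ix^j\exp(-J_{ij}x^ix^j-u_ix^i-u_jx^j),
\]
and define $g_j$ with $J_{ji}$ in place of $J_{ij}$. Then $K_ig_i=K_jg_j=0$, and both functions are bounded by $e^{2\beta}$. By the mean value theorem, $g_i-g_j$ has constant sign and modulus at least $\epsilon e^{-2\beta}$. For every $\mu$,
\[
\epsilon e^{-2\beta}\le|(\mu-\mu K_i)(g_i)|+|(\mu-\mu K_j)(g_j)|\le4\sqrt2\,e^{2\beta}\max_l\Delta_l(\mu).
\]
The defect is therefore at least $\delta=\epsilon^2e^{-8\beta}/32$.

Let $Q$ be the law of the network and $n=km$. We use the action functional of \citet{lebowitz1999},
\[
D=\sum_{t=1}^n\log\frac{B_t(Z_t,X_t)}{B_t(Z_t,X_{t-1})}=\sum_{i\ne j}J_{ij}S_{ij}.
\]
Let $q_t$ be the mass function of $X_t$. Define $p_t$ as before, now also for $k\mid t$, and keep $h_t=0$ at those times. Since $B_t(Z_t,X_t)/p_t(Z_t,X_{t-1})=q_t(X_t)/q_{t-1}(X_{t-1})$,
\[
\prod_{t=1}^n\frac{B_t(Z_t,X_{t-1})}{p_t(Z_t,X_{t-1})}=e^{-D}\,2^kq_n(X_n)\ge e^{-D-2k\beta}.
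\]
The inequality holds because each update gives either value probability at least $e^{-2\beta}/2$, so that $q_n\ge(e^{-2\beta}/2)^k$.

Given $Z_t$ and all later variables, the square root of the $t$th factor has mean at most $1-h_t(Z_t)\le e^{-h_t(Z_t)}$. Conditioning successively for $t=1,\dots,n$ gives $E_Qe^{-D/2+F}\le e^{k\beta}$. For $m\ge4/\delta$, Lemma~\ref{lem:entropy} with $\lambda=1$ and the Cauchy--Schwarz inequality yield
\[
E_Qe^{-D/4}\le\exp\{k\beta/2-m\delta/(32k)\}.
\]
Acceptance implies $D\le k\beta s$, so its probability is at most
\[
\exp\Big[k\beta\{m\log(2k^2M/\alpha)\}^{1/2}+\frac{k\beta}2-\frac{m\delta}{32k}\Big].
\]
As $\log(2k^2M/\alpha)=O(k)$, this is at most $\alpha$ for $m\ge ck^5$ and $c$ large enough.
\end{proof}

\end{document}
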